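# In dimension at least three, regular proximal methods that converge for all monotone operators are conformally Bregman or lacunary

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the interior proximal algorithm converges locally, near interior solutions, for every maximal monotone operator on $\mathbb R^n$, $n\ge3$. The proximal distance is assumed smooth with positive definite Hessian on the diagonal, and the step sizes are bounded away from zero. Convergence holds in exactly two cases. Either the distance is Bregman to second order, up to a positive factor depending on the base point, or the steps are lacunary, meaning that each partial sum is at most a fixed multiple of its largest term. In every other case some smooth monotone operator generates a sequence whose cluster points fill an arc of solutions. We also prove that, for $n\ge2$, the classical proximal point algorithm has finite length on all solvable maximal monotone inclusions if and only if its steps are lacunary.

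## 1 Introduction

Let $C\subset\mathbb R^n$ be a nonempty open convex set and let $T$ be a maximal monotone operator on $\mathbb R^n$. We consider the problem

$$\text{find } x\in C \text{ such that } 0\in T(x). \tag{1}$$

Given a proximal distance $d$ and positive step sizes $\lambda=(\lambda_k)_{k\ge1}$, the *Interior Proximal Algorithm* (IPA) starts from $x^0\in C$ and computes $x^k\in C$ from

$$0\in\lambda_kT(x^k)+\nabla_1d(x^k,x^{k-1}),\qquad k=1,2,\dots \tag{2}$$

Convergence theorems for (2) were obtained by Rockafellar [15] for $d(x,y)=\frac12|x-y|^2$, by Eckstein [9] for Bregman distances, and by Auslender, Teboulle and Ben-Tiba [4] for the logarithmic-quadratic distance. The framework of Auslender and Teboulle [3], used for monotone operators in [5], isolates the common hypothesis: there is an *induced proximal distance* $H$, satisfying

$$\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b). \tag{3}$$

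Alvarez, Correa and Maréchal [2] proved that, under regularity assumptions, $H$ must be a Bregman distance. Likewise, in continuous time the natural Lyapunov functions exist only for Hessian metrics [1], and the Hessian property is used in [12] as a sufficient condition for convergence in strictly monotone games.

These results describe the scope of a method of proof. They do not say whether the algorithm itself needs a Bregman structure. Variable metric theorems such as [14] do not decide this either, since they assume a summable control on the changes of the metric. In (2) the metric depends on the iterate, so such a control is not available in advance.

We answer the question for $n\ge3$, for smooth distances with positive definite Hessian on the diagonal, and for steps bounded away from zero. Theorem 2.1 states that (2) is locally convergent for all maximal monotone operators if and only if one of the following holds:

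- $d$ is *conformally Bregman*: $\rho(y)d(x,y)=D_h(x,y)+O(|x-y|^3)$ for a positive function $\rho$ and a Bregman distance $D_h$;
- $\lambda$ is *lacunary*: $\sup_k(\lambda_1+\dots+\lambda_k)/\max_{i\le k}\lambda_i<\infty$.

The first condition is equivalent to the local validity of (3) after rescaling $d$. Hence, for constant or polynomially growing steps, the hypothesis of Auslender and Teboulle is necessary in this local form. For geometrically growing steps it is not needed. All statements concern solutions in the open set $C$; we do not treat solutions on its boundary.

Section 2 gives the definitions, states the main theorem and characterizes conformally Bregman distances. Section 3 proves that lacunary steps give sequences of finite length. It uses the mean width technique of Manselli and Pucci [11], which was applied to Euclidean proximal sequences of convex functions in [6]. Those sequences are self-contracted. Sequences generated by monotone operators need not be, and Lemma 3.1 supplies a substitute. Section 4 constructs a divergent sequence in all remaining cases.

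## 2 Conformally Bregman distances

We write $|\cdot|$ for the Euclidean norm and $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

We use the following facts from [16, Chapter 12]. A maximal monotone operator has closed graph, and its resolvents $(\mathrm{Id}+\mu T)^{-1}$, $\mu>0$, are nonexpansive maps defined on $\mathbb R^n$. A sum of two such operators is maximal monotone if the domain of one meets the interior of the domain of the other.

**Definition 2.1** *Following [3], a function $d$ with values in $[0,+\infty]$ is a **proximal distance** on $C$ if, for each $y\in C$, the function $d(\cdot,y)$ is lsc, convex, level bounded, $C^1$ on $C$ and zero at $y$, with $\operatorname{dom}d(\cdot,y)\subset\overline C$ and $\operatorname{dom}\partial d(\cdot,y)=C$. We call $d$ **regular** if it is $C^\infty$ on $C\times C$ and*

$$g(y):=\nabla^2_{1,1}d(y,y)$$

*is positive definite for every $y\in C$.*

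Since $\nabla_1d(y,y)=0$, a regular distance satisfies, locally uniformly,

$$\nabla_1d(x,y)=g(x)(x-y)+O(|x-y|^2). \tag{4}$$

**Definition 2.2** *The pair $(d,\lambda)$ is **locally convergent** if every point of $C$ has a neighborhood $U\subset C$ with the following property. For every maximal monotone $T$ with a zero in $U$ and every $x^0\in U$, the scheme (2) defines a unique sequence, and this sequence converges to a zero of $T$.*

**Definition 2.3** *A regular distance is **conformally Bregman** if $\rho g=\nabla^2h$ for some smooth functions $\rho>0$ and $h$ on $C$.*

This is equivalent to the expansion given in the introduction. The terminology follows that of conformal divergences [13].

**Definition 2.4** *Set $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $M_k=\max_{i\le k}\lambda_i$. A finite or infinite sequence of positive steps is **$L$-lacunary** if $\Lambda_k\le LM_k$ for all $k$. It is **lacunary** if this holds for some $L$.*

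If $\lambda_{k+1}\ge q\lambda_k$ with $q>1$, then $\lambda$ is lacunary with $L=q/(q-1)$. Bounded nonsummable sequences are not lacunary. Neither are nondecreasing sequences with $\lambda_{k+1}/\lambda_k\to1$.

**Theorem 2.1** *Let $n\ge3$, let $d$ be a regular proximal distance on $C$, and suppose that $\inf_k\lambda_k>0$. Then $(d,\lambda)$ is locally convergent if and only if $d$ is conformally Bregman or $\lambda$ is lacunary.*

**Remark 2.1** Each condition is sufficient in every dimension, by Proposition 2.1 and Theorem 3.1. Necessity is Theorem 4.1, which requires $n\ge3$. That theorem also shows that one of the two conditions is necessary for global convergence.

An affine change of variables preserves the form of (2) and the class of maximal monotone operators. So, when working near a given point of $C$, we may assume that this point is $0$ and that $g(0)=\mathrm{Id}$. We do this throughout.

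**Lemma 2.1** *Let $d$ be regular. There is a ball $U_0\subset C$ centered at $0$ with the following property. If $y\in U_0$, $\mu>0$ and $T$ has a zero $c\in U_0$, then $0\in\mu T(x)+\nabla_1d(x,y)$ has exactly one solution $x\in C$, and $|x-y|\le2|c-y|$.*

**Proof.** Choose $U_0$ so that $8U_0\subset C$ and $\frac12\mathrm{Id}\preceq\nabla^2_{1,1}d\preceq\frac32\mathrm{Id}$ on $8U_0\times8U_0$. Then $d(c,y)\le\frac34|c-y|^2$, and $d(x,y)\ge\frac14|x-y|^2$ for $x\in8U_0$. By convexity of $d(\cdot,y)$, for every $x\in C$,

$$\langle\nabla_1d(x,y),c-x\rangle\ge0\ \Longrightarrow\ d(x,y)\le d(c,y)\ \Longrightarrow\ |x-y|\le2|c-y|. \tag{5}$$

By monotonicity, every solution satisfies the first inequality. All solutions therefore lie in $8U_0$, where $d(\cdot,y)$ is strongly convex. This gives uniqueness.

The operator $S=\mu T+\partial d(\cdot,y)$ is maximal monotone. The points $x_m=(\mathrm{Id}+mS)^{-1}c$ also satisfy the first inequality of (5), so they are bounded. Since $(c-x_m)/m\in S(x_m)$, their cluster points are solutions. □

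The next proposition relates Definition 2.3 to (3). It is a local variant of the rigidity found in [1, 2], followed by the usual Fejér argument.

**Proposition 2.1** *Let $d$ be regular and let $\rho>0$ be smooth on $C$. The following are equivalent:*

*(a) $\rho g=\nabla^2h$ for a smooth function $h$ on $C$;*

*(b) every point of $C$ is the center of a ball $U\subset C$ on which some function $H:U\times U\to\mathbb R$ satisfies*

$$\rho(a)\langle c-b,\nabla_1d(b,a)\rangle\le H(c,a)-H(c,b)\qquad\forall a,b,c\in U.$$

*If they hold and $\inf_k\lambda_k>0$, then $(d,\lambda)$ is locally convergent.*

**Proof.** Assume (b). Sum the inequality along polygons inscribed in a smooth closed curve in $U$, and let the mesh tend to zero. By (4),

$$\oint\rho(x)\langle c-x,g(x)\,dx\rangle\le0.$$

Reversing the curve gives equality, and varying $c$ gives $\oint\rho g\,dx=0$. The rows of $\rho g$ are thus closed 1-forms on the convex set $C$, so $\rho g$ is the Jacobian of a vector field. Since $\rho g$ is symmetric, this field is a gradient. This proves (a).

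Assume (a). Then $\rho(a)\nabla_1d(b,a)=\nabla h(b)-\nabla h(a)+O(|b-a|^2)$, and the three point identity gives

$$\rho(a)\langle c-b,\nabla_1d(b,a)\rangle=D_h(c,a)-D_h(c,b)-D_h(b,a)+O(|c-b|\,|b-a|^2).$$

Near $0$, the quantity $D_h(b,a)$ lies between two positive multiples of $|b-a|^2$. Hence, on a small ball $U\subset U_0$,

$$\rho(a)\langle c-b,\nabla_1d(b,a)\rangle\le D_h(c,a)-D_h(c,b)-\tfrac12D_h(b,a). \tag{6}$$

This proves (b).

Now let $x^0$ and a zero $c$ of $T$ be close to $0$. The left side of (6) is nonnegative for $(a,b)=(x^{k-1},x^k)$. By induction, Lemma 2.1 and (6) show that the iterates exist, are unique, stay in $\frac12U$, and satisfy $D_h(c,x^k)\le D_h(c,x^0)$. Moreover $\sum_k|x^k-x^{k-1}|^2<\infty$.

Since $\inf_k\lambda_k>0$, every cluster point $\bar x$ is a zero of $T$. By (6), the sequence $D_h(\bar x,x^k)$ is nonincreasing. It has a subsequence tending to zero, so $x^k\to\bar x$. □

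We now give a pointwise test. Write $g(a,b)=\langle ga,b\rangle$ and define, at each point of $C$,

$$\tau(a,b,e)=(\partial_ag)(b,e)-(\partial_bg)(a,e).$$

**Proposition 2.2** *Let $n\ge3$. A regular distance is conformally Bregman if and only if, at every point, $\tau(a,b,e)=0$ whenever $g(a,e)=g(b,e)=0$.*

**Proof.** If $\rho g$ is a Hessian, the symmetry of third derivatives gives, with $\xi=-\mathrm d\log\rho$,

$$\tau(a,b,e)=\xi(a)g(b,e)-\xi(b)g(a,e). \tag{7}$$

The stated condition follows.

Conversely, write $\tau(a,b,e)=g(Q(a,b),e)$. The map $Q$ is bilinear and alternating, and the condition says that $Q(a,b)\in\operatorname{span}(a,b)$. For $a\ne0$, the map induced by $Q(a,\cdot)$ on $\mathbb R^n/\mathbb Ra$ preserves every line. It is therefore multiplication by the scalar

$$\xi(a)=\frac{\operatorname{tr}Q(a,\cdot)}{n-1}.$$

Exchanging $a$ and $b$ yields $Q(a,b)=\xi(a)b-\xi(b)a$. So (7) holds with a smooth 1-form $\xi$.

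For a fixed vector $e$, let $\gamma_e=g(\cdot,e)$. Equation (7) reads $\mathrm d\gamma_e=\xi\wedge\gamma_e$, and differentiating gives $\mathrm d\xi\wedge\gamma_e=0$. At each point $\gamma_e$ ranges over all covectors. Since $n\ge3$, it follows that $\mathrm d\xi=0$.

Write $\xi=-\mathrm d\log\rho$. Then all the forms $\rho\gamma_e$ are closed, and $\rho g$ is a Hessian as in the preceding proof. □

**Example 2.1** On the positive orthant, a regular separable distance has $g(y)=\operatorname{diag}(g_i(y_i))$, which is a Hessian. This covers the regular $\varphi$-divergences, such as $\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$.

Now let $C$ be the cone of positive definite real symmetric matrices of order $m\ge2$, and set

$$d(X,Y)=\|X^{1/2}-Y^{1/2}\|_F^2\qquad(X\succeq0),$$

with value $+\infty$ for other $X$. This is a regular proximal distance, because the square root is operator concave and has infinite slope at zero. At $Y=\operatorname{diag}(y_i)$,

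$$g(V,V)=\sum_{i,j}\kappa(y_i,y_j)V_{ij}^2,\qquad \kappa(s,t)=\frac2{(\sqrt s+\sqrt t)^2}.$$

Let $s=y_1\ne t=y_2$, and let $F=E_{12}+E_{21}$, where the $E_{ij}$ are the matrix units. Differentiating the invariance of $g$ under orthogonal conjugation gives

$$(\partial_Fg)(E_{11},F)=\frac{2(\kappa(s,s)-\kappa(s,t))}{s-t}.$$

Suppose that (7) holds. Since $\tau(E_{11},E_{22},E_{22})=0$, we get $\xi(E_{11})=0$, and hence $\tau(E_{11},F,F)=0$. This last equation reads

$$\partial_s[(s-t)\kappa(s,t)]=\kappa(s,s)=\frac1{2s}.$$

That is impossible, because $(s-t)\kappa(s,t)$ is bounded. By Theorem 2.1, for steps bounded away from zero, this distance gives a locally convergent method exactly when the steps are lacunary.

## 3 Lacunary step sizes

**Theorem 3.1** *Let $n\ge1$, let $d$ be regular, and let $o\in C$ and $L\ge1$. There are a neighborhood $U$ of $o$ and a constant $K_0$ with the following property. Let $T$ be maximal monotone with a zero $c\in U$, let $x^0\in U$, and suppose that either*

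*(a) $\lambda$ is $L$-lacunary, or*

*(b) $T$ is the subdifferential of a proper lsc convex function.*

*Then (2) defines a unique sequence, and*

$$\sum_{k\ge1}|x^k-x^{k-1}|\le K_0|x^0-c|.$$

*If $\sum_k\lambda_k=\infty$, its limit is a zero of $T$.*

**Remark 3.1** Case (b) explains why Theorem 2.1 is stated for monotone operators. Local convergence to interior minimizers places no restriction on a regular distance.

We first show that a Euclidean proximal sequence with lacunary steps leaves its starting point inside a cone of controlled aperture, and never comes back close to that point.

**Lemma 3.1** *Let $y^k=(\mathrm{Id}+\mu_kT)^{-1}y^{k-1}$ for $1\le k\le m$. Suppose that $(\mu_k)$ is $L$-lacunary or that $T$ is a subdifferential. Set $\theta=(9+4L^2)^{-n-2}$. Then there is a unit vector $e$ such that*

$$\langle e,y^k-y^0\rangle\ge\theta\max_{i\le k}|y^i-y^0|\qquad(1\le k\le m).$$

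**Proof.** Translate so that $y^0=0$. We may assume $y^1\ne0$, since otherwise the sequence is constant. Put

$$R_k=\max_{i\le k}|y^i|,\qquad p_k=\frac{y^{k-1}-y^k}{\mu_k}\in T(y^k),\qquad v_k=\mu_k|p_k|.$$

Monotonicity gives $\langle p_k-p_{k+1},p_{k+1}\rangle\ge0$, so $|p_k|$ is nonincreasing.

*Step 1: a Fejér point for each initial segment.* We use the finite form of the Debrunner–Flor lemma [7], whose proof is short. Fix $k$. The matrix $a_{il}=\langle p_i,y^i-y^l\rangle$, $1\le i,l\le k$, satisfies $a_{il}+a_{li}\ge0$. Hence $\pi^\top a\pi\ge0$ for every probability vector $\pi$. By the minimax theorem, there is a probability vector $\nu$ with $a\nu\ge0$.

The point $c_k=\sum_l\nu_ly^l$ satisfies $|c_k|\le R_k$ and $\langle p_i,y^i-c_k\rangle\ge0$ for $1\le i\le k$. Therefore $|y^{i-1}-c_k|^2-|y^i-c_k|^2\ge v_i^2$. Summing, we obtain

$$2\langle c_k,y^i\rangle\ge|y^i|^2+\sum_{l\le i}v_l^2\qquad(1\le i\le k). \tag{8}$$

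*Step 2: no return.* We claim that

$$R_k\le N|y^k|,\qquad N:=4+2L^2. \tag{9}$$

Suppose first that the steps are $L$-lacunary. Since $y^k=(\mathrm{Id}+\mu_iT)^{-1}(y^k+\mu_ip_k)$, we have

$$|y^i-y^k|\le|y^{i-1}-y^k|+\mu_i|p_k|.$$

Let $\mu_l$ be the largest of $\mu_1,\dots,\mu_k$. For $i\le k$ it follows that

$$|y^i-y^k|\le|y^k|+L\mu_l|p_k|\le|y^k|+Lv_l.$$

By (8), $v_l^2\le2R_k|y^k|$. Thus

$$R_k\le2|y^k|+L\sqrt{2R_k|y^k|}\le(2+L^2)|y^k|+\tfrac12R_k,$$

which is (9).

If $T=\partial f$, then $\langle p_i,y^i-y^k\rangle\ge f(y^i)-f(y^k)\ge0$ for $1\le i\le k$. So $|y^i-y^k|\le|y^k|$, and $R_k\le2|y^k|$.

*Step 3: a common direction.* Put $w_k=y^k/|y^k|$ and $b_k=c_k/R_k$. By (8) and (9),

$$|b_k|\le1,\qquad\langle b_k,w_i\rangle\ge0\quad(i\le k),\qquad\langle b_k,w_k\rangle\ge\frac1{2N}.$$

Let $w$ be the point of least norm in the convex hull of $w_1,\dots,w_m$. By Carathéodory's theorem, $w$ is a convex combination $\sum_{j=0}^s\pi_jw_{k_j}$ with $s\le n$ and $k_0>\dots>k_s$. Taking the inner product with $b_{k_j}$ gives

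$$\pi_j\le2N\,(|w|+\pi_0+\dots+\pi_{j-1}).$$

By induction, $|w|+1\le(1+2N)^{n+1}|w|$. The vector $e=w/|w|$ therefore satisfies $\langle e,w_k\rangle\ge|w|\ge(1+2N)^{-n-1}$ for every $k$. Together with (9), this proves the lemma. □

**Lemma 3.2** *There are constants $K>0$ and $\eta\in(0,\frac12]$, depending only on $n$ and $L$, with the following property. Let $x^0,\dots,x^m\in\mathbb R^n$, put $v_k=|x^k-x^{k-1}|$, and let $p_k\in T(x^k)$ satisfy*

$$|x^{k-1}-x^k-\lambda_kp_k|\le\eta v_k\qquad(1\le k\le m). \tag{10}$$

*Suppose either that $(\lambda_k)$ is $L$-lacunary and $|p_l|\le2|p_k|$ for $k\le l$, or that $T$ is a subdifferential. Then*

$$\sum_{k=1}^mv_k\le K\max_{k\le m}|x^k-x^0|. \tag{11}$$

*Moreover, $\sum_{k=1}^m v_k\le3K|x^0-c|$ for every zero $c$ of $T$.*

**Proof.** Let $\theta$ be as in Lemma 3.1, and let $\gamma>0$ be the normalized measure of a cap $\{e':|e'-e|\le\theta/4\}$ of the unit sphere. Set

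$$K=\frac{64L}{\gamma\theta},\qquad\eta=\frac{\theta}{4(K+2)}.$$

We prove (11) by induction on $m$, the case $m=0$ being trivial.

In the lacunary case, call $k$ a *record* if $\lambda_k=M_k$. The steps from a record onward are again $L$-lacunary. In the subdifferential case, call every index a record.

Fix a record $k$, and put $R_l=\max_{k\le i\le l}|x^i-x^{k-1}|$ for $k\le l\le m$. The induction hypothesis applies to $x^{k-1},\dots,x^{l-1}$, and $v_l\le2R_l$. Hence

$$v_k+\dots+v_l\le(K+2)R_l.$$

Let $(y^l)$ be the exact Euclidean proximal sequence with the same steps and with $y^{k-1}=x^{k-1}$. Since $x^l=(\mathrm{Id}+\lambda_lT)^{-1}(x^l+\lambda_lp_l)$, nonexpansiveness and (10) give

$$|x^l-y^l|\le\eta(v_k+\dots+v_l)\le\tfrac14\theta R_l. \tag{12}$$

In particular $\max_{k\le i\le l}|y^i-x^{k-1}|\ge\frac34R_l$. Lemma 3.1 and (12) now provide a unit vector $e$ with $\langle e,x^l-x^{k-1}\rangle\ge\frac12\theta R_l$ for all $l\ge k$. For every $e'$ in the cap around $e$, it follows that

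$$\langle e',x^l-x^{k-1}\rangle\ge\tfrac14\theta R_l\ge\tfrac14\theta v_k\qquad(k\le l\le m). \tag{13}$$

Let $R=\max_{l\le m}|x^l-x^0|$, and let $A_k$ be the average over unit vectors $e'$ of $\min_{k\le l\le m}\langle e',x^l-x^0\rangle$. The sequence $(A_k)$ is nondecreasing and lies in $[-R,R]$. By (13), $A_k-A_{k-1}\ge\gamma\theta v_k/4$ at each record. Therefore

$$\sum_{k\text{ record}}v_k\le\frac{8R}{\gamma\theta}.$$

This settles the subdifferential case. In the lacunary case, consider the block of indices that starts at a record $k$ and ends just before the next record, or at $m$. The steps in this block sum to at most $L\lambda_k$. By (10), each index $l$ of the block satisfies

$$v_l\le2\lambda_l|p_l|\le4\lambda_l|p_k|\le8\frac{\lambda_l}{\lambda_k}v_k.$$

The block thus has length at most $8Lv_k$, and (11) follows.

Finally, let $c$ be a zero of $T$. The exact sequence starting from $x^0$ stays within distance $2|x^0-c|$ of $x^0$. By (12) with $k=1$, we get $R\le2|x^0-c|+\eta\sum_kv_k$. Since $\eta K\le\frac14$, the last assertion follows from (11). □

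**Proof of Theorem 3.1.** Take $o=0$ and $g(0)=\mathrm{Id}$. Put $v_k=|x^k-x^{k-1}|$ and

$$p_k=-\nabla_1d(x^k,x^{k-1})/\lambda_k\in T(x^k).$$

By (4), inequality (10) holds while the iterates remain in a small ball $U_1\subset U_0$. In that ball we also have

$$x^k-x^{k+1}=\lambda_{k+1}\big[g(x^{k+1})^{-1}p_{k+1}+O(v_{k+1}|p_{k+1}|)\big].$$

Write $\|p\|_x^2=\langle g(x)^{-1}p,p\rangle$, and insert this expansion in $\langle p_k-p_{k+1},x^k-x^{k+1}\rangle\ge0$. For a constant $A$ we obtain

$$(1-Av_{k+1})\|p_{k+1}\|_{x^{k+1}}\le(1+Av_{k+1})\|p_k\|_{x^{k+1}}.$$

Since $g$ is locally Lipschitz, after shrinking $U_1$ there is a constant $A'$ with

$$\|p_{k+1}\|_{x^{k+1}}\le \exp(A'v_{k+1})\,\|p_k\|_{x^k}.$$

Consequently there is $\ell>0$ such that $|p_l|\le2|p_k|$ for $k\le l\le m$, whenever $x^0,\dots,x^m\in U_1$ and $v_1+\dots+v_m\le\ell$.

Let $\Delta=|x^0-c|$. Suppose that $x^0,\dots,x^{m-1}$ have been constructed, with length at most $3K\Delta$. If $U$ is small enough, Lemma 2.1 gives a unique $x^m$, and $v_m\le2(1+3K)\Delta$. For $U$ small enough, independently of $m$, the extended sequence lies in $U_1$ and has length at most $\ell$. Lemma 3.2 then bounds its length by $3K\Delta$. This closes the induction.

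The sequence therefore converges, and $\sum_k\lambda_k|p_k|<\infty$. If $\sum_k\lambda_k=\infty$, a subsequence of $(p_k)$ tends to zero, so the limit is a zero of $T$. □

**Corollary 3.1** *Let $d$ be regular, let $T$ be maximal monotone, and suppose that $\lambda_{k+1}\ge q\lambda_k$ for some $q>1$. Every sequence that satisfies (2) and stays in a compact subset of $C$ has finite length and converges to a zero of $T$.*

**Proof.** The vectors $\lambda_kp_k$ are bounded and $\lambda_k\to\infty$, so any cluster point $o$ is a zero of $T$. All tails of $\lambda$ are $q/(q-1)$-lacunary. Apply Theorem 3.1 at $o$, starting from an iterate that lies in $U$. □

## 4 Divergent sequences

**Theorem 4.1** *Let $n\ge3$, let $d$ be a regular distance that is not conformally Bregman, and let $\lambda$ be a positive sequence that is not lacunary. There is $o\in C$ such that, for every neighborhood $U$ of $o$, there exist a monotone, Lipschitz, $C^\infty$ map $T:\mathbb R^n\to\mathbb R^n$ and a point $x^0\in U$ with these properties:*

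1. *The zeros of $T$ form an affine subspace of codimension two through $o$.*
2. *The scheme (2) defines a unique sequence, which stays in $U$.*
3. *The cluster points of this sequence form a nondegenerate arc of zeros of $T$.*

**Remark 4.1** The nonuniqueness of the zeros cannot be avoided in general. If $\lambda_k=k$, for example, all cluster points of a sequence that stays in a compact subset of $C$ are zeros.

The iterates will spiral around the set of zeros. Each turn moves them along that set by an amount proportional to the enclosed area, which is the Lie bracket effect familiar from geometric control. We construct one monotone operator that produces a displacement of fixed size at each of infinitely many scales.

By Proposition 2.2, we may choose $o=0$ and coordinates in which $g(0)=\mathrm{Id}$ and $\tau(e_1,e_2,e_3)\ne0$ at the origin. Write $x=(u,z)\in\mathbb R^2\times\mathbb R^{n-2}$. Let $J$ be the rotation of $\mathbb R^2$ with $Je_1=e_2$, and define the vector fields

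$$P(x)=g(x)^{-1}(u,0),\qquad W(x)=g(x)^{-1}(Ju,0).$$

We denote by $Pf$ and $Wf$ the derivatives of a function $f$ along these fields. The first lemma is a normal form computation of the classical kind; see [10].

**Lemma 4.1** *Near $0$ there are a smooth real function $I$, a smooth map $Z$ into $\mathbb R^{n-2}$, and a fixed unit vector $e\in\mathbb R^{n-2}$ with the following properties. The map $x\mapsto(u,Z(x))$ is a local diffeomorphism fixing $0$, and*

$$I=\tfrac12|u|^2(1+O(|x|)),\qquad\nabla I=O(|u|),$$

$$PI=|u|^2+O(|u|^3),\qquad WI=O(|u|^4),$$

$$PZ=O(|u|^2),\qquad WZ=-I\,e+O(|u|^3).$$

**Proof.** For $p\in\mathbb R^2$, write $g(x)^{-1}(p,0)=(A(x)p,\,B(x)A(x)p)$. Here $A$ is symmetric positive definite, $A(0)=\mathrm{Id}$ and $B(0)=0$.

Use the coordinates $(u,w)$, where $w=z-B(0,z)u$, and put $A_0(w)=A(0,w)$. Then $Pw=O(|u|^2)$, and

$$Wu=A_0(w)Ju+O(|u|^2),\qquad Ww=b_2(u,w)+O(|u|^3),$$

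where $b_2$ is a vector of quadratic forms in $u$.

The operator $\mathcal L=\langle A_0(w)Ju,\nabla_u\rangle$ annihilates $I_2=\frac12\langle A_0(w)^{-1}u,u\rangle$. Put $\nu=\sqrt{\det A_0(w)}$. On cubic forms in $u$, the eigenvalues of $\mathcal L$ are $\pm i\nu$ and $\pm3i\nu$. On quadratic forms they are $0$ and $\pm2i\nu$.

The function $WI_2$ is a cubic form in $u$ up to $O(|u|^4)$. Since $\mathcal L$ is invertible on cubic forms, there is a cubic form $I_3$, smooth in $w$, such that $I=I_2+I_3$ satisfies $WI=O(|u|^4)$. The other assertions about $I$ follow from this definition.

On quadratic forms, the range of $\mathcal L$ is complementary to $\mathbb RI_2$. Hence

$$b_2=I_2X(w)+\mathcal Lq,$$

where $q$ is a vector of quadratic forms in $u$, and $X$ and $q$ are smooth in $w$. This gives $W(w-q)=I_2X(w)+O(|u|^3)$.

We check that $X(0)\ne0$. Expanding $g^{-1}$ at the origin shows that the component of $b_2(u,0)$ along $e_3$ is $-(\partial_ug)(Ju,e_3)$. Its mean over the unit circle is $-\frac12\tau(e_1,e_2,e_3)\ne0$. The mean of $\mathcal Lq(\cdot,0)$ is zero, so $X(0)\ne0$.

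By the rectification theorem for vector fields, there is a local diffeomorphism $\zeta$ with $\zeta(0)=0$ and $D\zeta\,X=-e$. The map $Z=\zeta(w-q)$ has the required properties. □

The next estimates do not require the step size to be small.

**Lemma 4.2** *There are $\delta_0>0$ and a ball $U_1\subset U_0$ centered at $0$ such that $\frac14|u|^2\le I\le|u|^2$ on $U_1$ and the following holds. Let $x=(u,z)$ and $y$ belong to $U_1$, put $v=|x-y|$, and suppose that*

$$\nabla_1d(x,y)=-(\alpha u+\beta Ju,0),\qquad\alpha\ge0,\qquad|\beta||u|^2\le16\delta_0\alpha.$$

*Then*

$$\tfrac12|u|\sqrt{\alpha^2+\beta^2}\le v\le2|u|\sqrt{\alpha^2+\beta^2}, \tag{14}$$

$$\tfrac14(\alpha|u|^2+v^2)\le I(y)-I(x)\le2(\alpha|u|^2+v^2), \tag{15}$$

$$Z(x)-Z(y)=\beta I(x)\,e+O(\alpha|u|^2+v^2+|\beta||u|^3). \tag{16}$$

*The constant in (16) does not depend on $x,y,\alpha,\beta$.*

**Proof.** By (4),

$$y-x=\alpha P(x)+\beta W(x)+O(v^2).$$

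Let $o(1)$ denote quantities that tend to zero with the radius of $U_1$. The expansion gives (14), and shows that the $z$-component of $y-x$ has norm $o(1)v$. Since $\nabla^2I(0)$ is the orthogonal projection onto the $u$-plane, Taylor's formula at $x$ and Lemma 4.1 give

$$I(y)-I(x)=(1+o(1))\big(\alpha|u|^2+\tfrac12v^2\big)+O(|\beta||u|^4).$$

The last term is $O(\delta_0\alpha|u|^2)$, so (15) holds when $U_1$ and $\delta_0$ are small. Taylor's formula for $Z$ at $x$ gives (16). □

**Proof of Theorem 4.1.** Shrink $U_1$ so that it lies in $U$ and $(u,Z)$ is a diffeomorphism near its closure. Fix $\delta\in(0,\delta_0]$ so small that

$$x\in U_1,\quad|u|+|Z(x)|\le100\delta\quad\Longrightarrow\quad x\in\tfrac12U_1. \tag{17}$$

Let $r_1>0$ satisfy $25r_1^2\le1$ and $160r_1^2\le\delta$. It will be taken smaller below, depending only on $\delta$, $U_1$ and the functions of Lemma 4.1.

*Step 1: the operator.* Given $r_j$, put $N_j=\delta/r_j^2$. Choose $r_{j+1}>0$ and a smooth function $\psi_j:[0,\infty)\to[0,1]$ such that

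$$\operatorname{supp}\psi_j\subset(8r_{j+1},4r_j),\qquad\psi_j=1\text{ on }[r_j/100,\,2r_j],$$

$$|t\psi_j'(t)|\le1/N_j\quad\text{for }t\le2r_j.$$

This is possible because $\int_0^1dt/t=\infty$. Note that $r_{j+1}<r_j/800$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For positive numbers $\varepsilon_j$ and signs $s_j\in\{-1,1\}$, set

$$\sigma(t)=\sum_{j\ge0}\varepsilon_j\chi(t/r_{j+1}),\qquad\omega(t)=\sum_{j\ge1}s_jN_j\varepsilon_j\psi_j(t),$$

$$\Phi(u)=\sigma(|u|)u+\omega(|u|)Ju,\qquad T(u,z)=(\Phi(u),0).$$

Since $\lambda$ is not lacunary, there is a subsequence along which $\Lambda_k\to\infty$ and $M_k/\Lambda_k\to0$. Put $\varepsilon_0=1$. For $j=1,2,\dots$, choose an index $k_j$ in this subsequence and define $\varepsilon_j$ by

$$\varepsilon_j\Lambda_{k_j}r_j^2=10^5. \tag{18}$$

Taking $k_j$ large, we can ensure that

$$\varepsilon_j\le\tfrac12\varepsilon_{j-1},\qquad N_j\varepsilon_j\big(1+\sup_t|t\psi_j'(t)|\big)\le\varepsilon_{j-1},\qquad(1+N_j)^2\varepsilon_jM_{k_j}\le\tfrac1{100}. \tag{19}$$

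The $j$-th term of the series defining $\Phi$ is smooth, vanishes near $0$, and is linear outside a disc. So we can also ensure that its derivatives of orders $1,\dots,j$ are bounded by $2^{-j}$, for either sign $s_j$. Then $\Phi$ is smooth and Lipschitz.

We have $\sigma\ge\varepsilon_j$ on $[2r_{j+1},\infty)$. The choice of $\psi_j$ therefore gives $|t\omega'(t)|\le\sigma(t)$ on the part of $\operatorname{supp}\psi_j$ below $2r_j$. On the remaining part, $\sigma\ge\varepsilon_{j-1}$, and the same bound follows from (19).

For $t=|u|>0$, the symmetric part of $D\Phi(u)$ in the basis $(u/t,Ju/t)$ is

$$\begin{pmatrix}\sigma+t\sigma'&t\omega'/2\\ t\omega'/2&\sigma\end{pmatrix}\succeq\frac{\sigma}{2}\,\mathrm{Id}.$$

Thus, for every choice of signs, $T$ is monotone and its zero set is $\{u=0\}$. Being continuous, it is maximal monotone. We also record that

$$|\omega(t)|\le N_j\sigma(t)\quad\text{and}\quad t^2|\omega(t)|\le16\delta\,\sigma(t)\qquad\text{for }t\in\operatorname{supp}\psi_j. \tag{20}$$

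*Step 2: the signs, and confinement.* Start from $x^0=(u^0,0)$ with $|u^0|=5r_1$. For any choice of signs, run (2), and stop after the first iterate outside $\frac12U_1$, if there is one. Write

$$x^k=(u^k,z^k),\qquad v_k=|x^k-x^{k-1}|,\qquad\alpha_k=\lambda_k\sigma(|u^k|),\qquad\beta_k=\lambda_k\omega(|u^k|).$$

Suppose that $x^{k-1}\in\frac12U_1$ and $|u^{k-1}|\le10r_1$. Lemma 2.1, applied with the zero $(0,z^{k-1})$, gives a unique $x^k$, and $v_k\le20r_1$. For small $r_1$ this point lies in $U_1$. By (20), Lemma 4.2 applies to the step. By induction, $I(x^k)$ is nonincreasing, and

$$|u^l|\le2|u^k|\qquad(l\ge k). \tag{21}$$

In particular $|u^k|\le10r_1$ throughout.

Define

$$S_k=\sum_{i=1}^k\beta_iI(x^i),\qquad t_j=\min\{k:|u^k|\le4r_j\},$$

with $S_0=0$ and $\min\emptyset=\infty$. If two sign sequences agree before the index $j$, their operators coincide on $\{|u|>4r_j\}$. By uniqueness of each step, $t_j$ and the iterates before $t_j$ depend only on $s_1,\dots,s_{j-1}$. We may therefore define the signs recursively:

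$$s_j=-1\ \text{ if }t_j<\infty\text{ and }S_{t_j-1}\ge0,\qquad s_j=1\ \text{ otherwise.}$$

Before $t_1$ we have $\beta_k=0$. For $t_j\le k<t_{j+1}$, inequality (21) gives $4r_{j+1}<|u^k|\le8r_j$, so only $\psi_j$ contributes to $\beta_k$. If this range of indices is nonempty, its first index satisfies, by (14),

$$|\beta_k||u^k|^2\le2v_k|u^k|\le160r_1^2\le\delta.$$

For the remaining indices we use (20) and (15). This gives

$$\sum_{t_j\le k<t_{j+1}}|\beta_k||u^k|^2\le\delta+4N_jI(x^{t_j})\le65\delta. \tag{22}$$

Within this range, $S_k$ moves monotonically in the direction $s_j$, by at most $65\delta$. The choice of signs therefore yields $|S_k|\le65\delta$ for all $k$.

By (16),

$$Z(x^k)=Z(x^0)+S_ke+\sum_{i\le k}E_i, \tag{23}$$

where, by (15) and (22),

$$\sum_i|E_i|=O\Big(I(x^0)+\delta\sum_jr_j\Big)=O(r_1).$$

Hence $|u^k|+|Z(x^k)|\le65\delta+O(r_1)\le100\delta$ when $r_1$ is small. By (17), no iterate leaves $\frac12U_1$. The sequence is thus infinite and stays in $U$.

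*Step 3: a displacement of fixed size at every scale.* Fix $j\ge1$. Suppose that $|u^k|\ge r_j/100$ for all $k\le k_j$. Then $\alpha_k\ge\lambda_k\varepsilon_j$ for these indices, and (15) and (18) give

$$1\ge I(x^0)\ge\frac{\varepsilon_j\Lambda_{k_j}r_j^2}{4\cdot10^4}>1,$$

a contradiction. So the first index $b$ with $|u^b|<r_j/100$ satisfies $b\le k_j$. By (21), this also shows that $u^k\to0$.

Let $a$ be the first index with $|u^a|\le r_j/2$, so that $1\le a\le b$. For $a\le k\le b$ we have $|u^k|\le r_j$ and $\lambda_k\le M_{k_j}$. On $[0,r_j]$, (19) gives $\sigma\le2\varepsilon_j$ and $|\omega|\le(1+N_j)\varepsilon_j$. By (14) and (19),

$$v_k\le6(1+N_j)\varepsilon_jM_{k_j}|u^k|\le\tfrac1{10}|u^k|\qquad(a\le k\le b).$$

Applying this at $k=a$ and $k=b$, we find $|u^a|\ge r_j/2.2$ and $|u^{b-1}|\le1.1\,r_j/100$. Consequently

$$I(x^a)-I(x^{b-1})\ge r_j^2/25, \tag{24}$$

and in particular $a<b-1$.

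For $a<k<b$ we have $\psi_j(|u^k|)=1$. Hence $\beta_k$ has the sign $s_j$, and

$$\tfrac12N_j\alpha_k\le|\beta_k|\le N_j\alpha_k.$$

By (14) and (19),

$$v_k^2\le4(1+N_j)^2\alpha_k^2|u^k|^2\le\alpha_k|u^k|^2.$$

The upper bound in (15), together with (24), now gives $\sum_{a<k<b}\alpha_k|u^k|^2\ge r_j^2/100$. Therefore

$$|S_{b-1}-S_a|=\sum_{a<k<b}|\beta_k|I(x^k)\ge\frac{N_j}8\cdot\frac{r_j^2}{100}=\frac{\delta}{800}. \tag{25}$$

Since $r_j/2.2\le|u^a|\le r_j/2$, the index $a$ tends to infinity with $j$. Thus $(S_k)$ is not a Cauchy sequence.

*Step 4: the cluster set.* The sequence $(S_k)$ is bounded, and $|S_k-S_{k-1}|\le2v_k|u^k|\to0$. Its cluster points therefore form a compact interval, which is nondegenerate by (25). By (23), $Z(x^k)-S_ke$ converges, and we have shown that $u^k\to0$. In the coordinates $(u,Z)$, the cluster set of $(x^k)$ is thus a nondegenerate segment contained in $\{u=0\}$. □

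**Proof of Theorem 2.1.** If $d$ is conformally Bregman, apply Proposition 2.1. If $\lambda$ is lacunary, apply Theorem 3.1, noting that $\sum_k\lambda_k=\infty$. If neither holds, Theorem 4.1 shows that Definition 2.2 fails at the point $o$. □

The same condition on the steps decides whether the classical algorithm has finite length.

**Corollary 4.1** *Let $n\ge2$ and let $\lambda$ be any positive sequence. The following are equivalent:*

*(a) for every maximal monotone $T$ on $\mathbb R^n$ with a zero, and every $x^0\in\mathbb R^n$, the sequence $x^k=(\mathrm{Id}+\lambda_kT)^{-1}x^{k-1}$ has finite length;*

*(b) $\lambda$ is lacunary.*

*If $\lambda$ is $L$-lacunary, the length is at most $3K\operatorname{dist}(x^0,T^{-1}(0))$, where $K$ depends only on $n$ and $L$.*

**Proof.** For this algorithm, (10) holds with zero error and $|p_k|$ is nonincreasing. Lemma 3.2 gives the bound, so (b) implies (a).

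Suppose that $\lambda$ is not lacunary. Take the operator of Step 1 in the proof of Theorem 4.1, with any signs, and the starting point of Step 2. For $d(x,y)=\frac12|x-y|^2$ and $I=\frac12|u|^2$, we have exactly

$$v_k=|u^k|\sqrt{\alpha_k^2+\beta_k^2},\qquad I(x^{k-1})-I(x^k)=\alpha_k|u^k|^2+\tfrac12v_k^2.$$

So (14), (15) and (21) hold along the whole sequence. Step 3 uses no other property of the distance, and it gives $\sum_k|\beta_k|I(x^k)=\infty$. Since $|\beta_k|I(x^k)\le v_k|u^k|$ and $(u^k)$ is bounded, we conclude that $\sum_kv_k=\infty$. □

The related question of which steps give convergence of the Euclidean algorithm, without a length bound, was studied by Brézis and Lions [8].

## References

[1] Alvarez F, Bolte J, Brahic O (2004) Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 43:477–501.

[2] Alvarez F, Correa R, Maréchal M (2017) Regular self-proximal distances are Bregman. *J. Convex Anal.*, 24.

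[3] Auslender A, Teboulle M (2006) Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 16:697–725.

[4] Auslender A, Teboulle M, Ben-Tiba S (1999) A logarithmic-quadratic proximal method for variational inequalities. *Comput. Optim. Appl.*, 12:31–40.

[5] Burachik R, Dutta J (2010) Inexact proximal point methods for variational inequality problems. *SIAM J. Optim.*, 20:2653–2678.

[6] Daniilidis A, David G, Durand-Cartagena E, Lemenant A (2015) Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*, 25:1211–1239.

[7] Debrunner H, Flor P (1964) Ein Erweiterungssatz für monotone Mengen. *Arch. Math.*, 15:445–447.

[8] Brézis H, Lions P-L (1978) Produits infinis de résolvantes. *Israel J. Math.*, 29:329–345.

[9] Eckstein J (1993) Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math. Oper. Res.*, 18:202–226.

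[10] Guckenheimer J, Holmes P (1983) *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer, New York.

[11] Manselli P, Pucci C (1991) Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 38:211–227.

[12] Mertikopoulos P, Sandholm W (2018) Riemannian game dynamics. *J. Econom. Theory*, 177:315–364.

[13] Nock R, Nielsen F, Amari S (2016) On conformal divergences and their population minimizers. *IEEE Trans. Inform. Theory*, 62:527–538.

[14] Parente L, Lotito P, Solodov M (2008) A class of inexact variable metric proximal point algorithms. *SIAM J. Optim.*, 19:240–260.

[15] Rockafellar RT (1976) Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14:877–898.

[16] Rockafellar RT, Wets RJ-B (1998) *Variational Analysis*. Springer, Berlin.
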